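# Entanglement can Help Generative Learning, but cannot Make it Discriminative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative algorithm builds one scoring function from the positive examples and another from the negative examples, and labels a new item according to the higher score. The two halves of the algorithm may not communicate. We ask whether it matters what they *share*.

It does. Shared random bits make some unlearnable problems learnable. Shared quantum entanglement can take the error from nearly 1/2 to nearly 0, although the data and hypotheses remain classical. Yet no amount of entanglement suffices to learn axis-parallel strips and their complements in the plane. With arbitrary non-signalling correlations, generative learning is exactly as powerful as discriminative learning. All of these results are unconditional.

## 1 Introduction

The best prediction for an item $x$ is the class $y$ with the largest value of $\Pr[x|y]\Pr[y]$. Each of these quantities involves only one class, so the *generative* approach estimates each from the examples of that class. The *discriminative* approach uses all of the labelled data together.

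Goldberg [6] modelled a generative algorithm as two runs of an unsupervised learner, each of which outputs a real-valued scoring function. Long and Servedio [10] used a variant in which each run sees the whole sample, with the examples of the other class replaced by a placeholder $\diamond$. The change looks harmless, but both runs can see where the placeholders fall, so they have a common source of random bits. This raises a question that does not seem to have been considered. Is generative learning limited because the runs cannot communicate, or because they are not well enough correlated?

Our main result is that the corresponding families of learnable problems form a strict hierarchy:
$$\text{independent}\subsetneq\text{shared randomness}\subsetneq\text{shared entanglement}\subsetneq\text{non-signalling}=\text{discriminative}.$$
Each separation is between a small sample size and no finite sample size. The placeholders alone give the first one. The third holds for a concept class of constant VC dimension.

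The proofs treat prediction on one item as a game in which two players each name a number, and the larger number decides the label. Shared randomness lets the players agree where to cut a circle. Entanglement lets them agree on a position in two noisy copies of a string. To limit entangled players, we prove an inequality that depends neither on the dimension of their state nor on the range of their scores. Together with Ramsey's theorem, it shows that they cannot select the relevant one of two coordinates.

**Related work.** Long, Servedio and Simon [11] separated generative from discriminative learning in terms of sample complexity, using labels that are the exclusive-or of a bit known to each run. The obstacle there is that four scores cannot be ordered in a cycle. This fact is also a Bell inequality, in the form given by Zohren and Gill [16]. Zohren, Reska, Gill and Westra [17] proved that entangled players can approach its largest possible violation. In our terms, they can reduce the error on exclusive-or from $1/4$ to nearly $0$. So a different obstacle is needed to defeat entangled learners. We supply one, and we also widen the gap to nearly $1/2$.

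Our game for the wider gap combines two known ideas. Its use of noise follows the Khot–Vishnoi game [9], whose entangled value was studied in [8, 3]. Its use of shifts on many scales follows Guruswami, Manokaran and Raghavendra [7]. A similar game could plausibly be obtained by composing these constructions (see [13] for quantum versions of such reductions); we give a direct proof. Noisy shifts were studied algorithmically in [2]. Shared resources have also been compared for simultaneous messages (see [4]), where the messages are short and the referee is arbitrary. Here the messages are unrestricted and the referee only compares them.

Section 2 states the results and Section 3 describes the construction. Section 4 gives the algorithms, and Sections 5 and 6 give the lower bounds.

## 2 Definitions and main results

All domains $X$ are countable. As in [10], a *source* is a distribution over $X\times\{-1,1\}$, and a *learning problem* is a set of sources. We write $[M]=\{1,\dots,M\}$.

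### 2.1 Discriminative learning

A discriminative learner receives a sample $S$ of $m$ independent examples and outputs a classifier, possibly at random. The *worst-case error* of a learner is the supremum, over the sources in the problem, of its expected error minus the Bayes error. A problem is *learnable* if for every $\epsilon>0$ some learner, with some finite $m$, has worst-case error at most $\epsilon$. By Markov's inequality this agrees with the usual $(\epsilon,\delta)$ definition. As in [11], the resource that we count is the number of examples. Every source in our separations has Bayes error zero.

### 2.2 Generative learning

A generative learner consists of two *runs*, which output functions $h_+,h_-:X\to\mathbf R$. Its classifier is $\operatorname{sgn}(h_+(x)-h_-(x))$, and a tie is an error. Let $S_+$ be $S$ with each negative example replaced by $\diamond$, and define $S_-$ symmetrically. We consider four kinds of learner.

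- In an **independent** learner, each run receives its own $m$ draws from the distribution of its class, and has private coins. This is Goldberg's model.
- In a **classical** learner, the runs receive $S_+$ and $S_-$ respectively, and share a random seed. The model of Long and Servedio is the special case with no shared seed and the same algorithm in both runs.
- In an **entangled** learner, the runs also share a sequence of bipartite quantum states on separable Hilbert spaces, fixed in advance. Given its input and the seed, a run selects finitely many of the states, measures its halves of them, and outputs a function determined by the outcome.
- A **non-signalling** learner is any randomized map from $S$ to $(h_+,h_-)$ such that the law of $h_+$ depends only on $S_+$ and the law of $h_-$ depends only on $S_-$.

Our lower bounds allow the two runs to use different algorithms.

Each kind can learn whatever the previous kind can. Only the first step needs comment. Map all scores into $(0,1)$ by a fixed increasing function. Take a sample so large that any class of probability at least $\epsilon$ supplies $m$ examples, except with probability $\epsilon$. Each run uses its first $m$ examples, or outputs the zero function if it has fewer. This adds $O(\epsilon)$ to the error.

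### 2.3 Main results

**Theorem 1.** *There is a problem that a deterministic learner in the model of Long and Servedio learns from $O(\frac1\epsilon\log\frac1\epsilon)$ examples, but on which every independent learner has worst-case error greater than $1/25$.*

**Theorem 2.** *For every fixed $0<\gamma<1/2$, there is a problem that an entangled learner learns from $O(\frac1\epsilon\log\frac1\epsilon)$ examples, but on which every classical learner has worst-case error at least $1/2-\gamma$.*

A *strip* is a set $\{x\in\mathbf N^2:u\le x_j\le v\}$ with $j\in\{1,2\}$. The *strip problem* consists of all sources on $\mathbf N^2$ that are labelled by a strip or by the complement of a strip. These concepts have constant VC dimension, and a consistent one is easy to find, so they are efficiently PAC learnable.

**Theorem 3.** *(a) For every fixed $0<\gamma<1/2$, there is a problem that a discriminative learner learns from $O(\log\frac1\epsilon)$ examples, but on which every entangled learner has worst-case error at least $1/2-\gamma$.*

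*(b) Every entangled learner has worst-case error at least $1/16$ on the strip problem.*

Part (b) is in the distribution-free setting of [6]. It extends to halfspaces in $\mathbf R^4$ through the map $x\mapsto(x_1,x_2,x_1^2,x_2^2)$. Theorems 1 and 2 use specially constructed sets of sources, as do [10, 11]. We leave open whether they have analogues for concept classes.

### 2.4 Not signalling is no restriction

**Theorem 4.** *A problem is learnable by non-signalling learners if and only if it is learnable by discriminative learners.*

*Proof.* A non-signalling learner is a special case of a discriminative one. Conversely, let $g$ be the output of a discriminative learner. Draw $U_x$ uniformly from $\{0,\dots,K-1\}$, independently for each $x$, and put
$$h_+(x)=U_x,\qquad h_-(x)=(U_x-g(x))\bmod K.$$
Whatever the sample, each function on its own is a table of independent uniform values. Their comparison at $x$ gives $g(x)$ with probability $1-1/K$, and $K$ is arbitrary. ∎

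This is a many-valued version of the box of Popescu and Rohrlich [15]. It shows that no lower bound can rest only on what each scoring function, taken separately, reveals about the data.

## 3 The construction and the main ideas

**Definition 1.** A *game* is a partial function $f:A\times B\to\{-1,1\}$, with $A$ and $B$ finite. A *strategy* produces real scores $F,G$ from inputs $a,b$, and *errs* if $\operatorname{sgn}(F-G)\ne f(a,b)$. A *classical* strategy is a mixture of pairs of functions $F(a),G(b)$. An *entangled* strategy is a mixture of strategies in which $F$ and $G$ are the outcomes of measurements, chosen by $a$ and $b$ respectively, on the two halves of a fixed pure state.

### 3.1 The construction

Fix $0<\gamma<1/2$ and games $f_k:A_k\times B_k\to\{-1,1\}$ for $k\ge3$. We define a problem $\mathcal P_\gamma(f)$, following [10, 11] in placing one key in each class.

A source is specified by integers $k$ and $M$, vectors $\mathbf a\in A_k^M$ and $\mathbf b\in B_k^M$, and a distribution $D$ over those $i\in[M]$ for which $f_k(a_i,b_i)$ is defined. It has three types of item:

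- The *keys* $(k,+,\mathbf a)$ and $(k,-,\mathbf b)$ each have probability $\gamma(1-1/k)$.
- The *full keys* $(k,+,\mathbf a,\mathbf b)$ and $(k,-,\mathbf a,\mathbf b)$ each have probability $\gamma/k$.
- The *test item* $(k,i)$ has probability $(1-2\gamma)D(i)$ and label $f_k(a_i,b_i)$.

Keys and full keys are labelled by their signs. A discriminative learner knows every label once it has seen a key of each sign, so it needs only $O(\log\frac1\epsilon)$ examples.

### 3.2 The ideas

**Shared randomness can help.** Give the players adjacent points on a long cycle, and ask which is ahead. If they cut the cycle at a common random place, they rarely err. Any deterministic strategy errs somewhere, and against independent runs we can concentrate $D$ on the errors.

**Entanglement can help more.** Give one player a random string and the other a slightly shifted, slightly noisy copy, and again ask which is ahead. Noise prevents classical players from agreeing on a landmark in the string. Entangled players can agree on one by making measurements that move with the shift.

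**Entanglement is not enough.** The $n\times n$ matrix of one comparison has trace norm of order $n\log n$. The $n^2\times n^2$ matrix of a product of two comparisons therefore has trace norm of order $n^2\log^2n$. We show that entangled strategies never achieve the second logarithm. On a suitable grid, this forces the two coordinates to contribute additively to the expected prediction, so they cannot both be decisive.

## 4 Correlated Algorithms can Succeed

**Lemma 1.** *Suppose each $f_k$ has a classical (respectively, entangled) strategy that errs with probability at most $1/k$ on every pair in its domain. Then a classical (respectively, entangled) learner learns $\mathcal P_\gamma(f)$ from $O(\frac1\epsilon\log\frac1\epsilon)$ examples, using the same algorithm in both runs.*

*Proof.* From any key or full key, a run learns $k$, its own sign and its own vector. It gives score 1 to the keys and full keys of its sign, and score 0 to those of the other sign.

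If $k\ge1/\epsilon$, it scores each test item $(k,i)$ by playing its side of the strategy on its $i$th coordinate. In the entangled case it uses a copy of the state reserved for $(k,i)$. If $k<1/\epsilon$, it looks for a full key, computes all the labels, and gives score 1 to the test items of its class and 0 to the rest.

With $m\ge\ln(1/\epsilon)/(\gamma\epsilon)$, each run finds the item it needs except with probability $\epsilon$. The expected error is therefore at most $3\epsilon$. ∎

### 4.1 The cycle game

Let $A_k=\{0,2,\dots,2k-2\}$ and $B_k=\{1,3,\dots,2k-1\}$. For $y=\pm1$, put $f_k(a,b)=y$ when $a-b\equiv y\pmod{2k}$.

**Proposition 1.** *For these games, a deterministic learner in the model of Long and Servedio learns $\mathcal P_\gamma(f)$ from $O(\frac1\epsilon\log\frac1\epsilon)$ examples.*

*Proof.* Given a common integer $z$, use the scores $(a+z)\bmod 2k$ and $(b+z)\bmod 2k$. On each pair in the domain, they err for exactly one residue of $z$. If $z$ is a uniform $\ell$-bit number, with $\ell=\lceil\log_2(1/\epsilon)\rceil$, the error is at most $1/(2k)+\epsilon$.

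The runs obtain $z$ by von Neumann's trick. Group the positions of the sample into consecutive pairs. Each class has probability at least $\gamma$, so each pair has two different labels with probability at least $\gamma$. The first labels of such pairs are independent fair bits. A run that knows its sign can read these bits from the placeholders. With $O(\log\frac1\epsilon)$ examples there are $\ell$ of them, except with probability $\epsilon$. The learner of Lemma 1 then has expected error $O(\epsilon)$, by a union bound. ∎

### 4.2 The delay experiment

Let $n$ be an odd prime, $L=\lfloor\sqrt n\rfloor$ and $0<\rho<1$. Index strings by $\mathbf Z_n$, and let $(\sigma^dr)_t=r_{t-d}$. Draw a triple $(a,b,y)$ as follows.

- Choose $a\in\{-1,1\}^n$ uniformly. Obtain $a'$ by flipping each bit of $a$ independently with probability $(1-\rho)/2$.
- Independently choose a uniform $y\in\{-1,1\}$, and choose $d\in[L]$ with probability $1/(dH_L)$, where $H_L=\sum_{d\le L}1/d$.
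- Put $b=\sigma^{-yd}a'$.

The players receive $a$ and $b$, and *succeed* if $\operatorname{sgn}(F-G)=y$.

**Proposition 2.** *For every $\eta>0$ there is a $\rho<1$ such that, for all large primes $n$, some entangled strategy succeeds with probability at least $1-\eta$.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/n}$ and $\hat r(p)=n^{-1/2}\sum_tr_t\omega^{-pt}$. If $r$ is not constant, no $\hat r(p)$ vanishes. For $p=0$ this is because $n$ is odd. For $p\ne0$ it is because $\omega^{-p}$ has minimal polynomial $1+z+\dots+z^{n-1}$.

Let $\phi_r(p)=\hat r(p)/|\hat r(p)|$, reading $0/0$ as 1. The vectors
$$u_{r,j}=n^{-1/2}\sum_p\phi_r(p)\,\omega^{pj}e_p\qquad(j=0,\dots,n-1)$$
form an orthonormal basis of $\mathbf C^n$. Shifting by $d$ multiplies $\hat r(p)$ by $\omega^{-pd}$. So for nonconstant $r$ we have $u_{\sigma^dr,\,j+d}=u_{r,j}$, with indices modulo $n$.

The players share the state $n^{-1/2}\sum_pe_p\otimes e_p$. They measure in the bases $(u_{a,j})_j$ and $(\overline{u_{b,j}})_j$, and use the outcomes as scores. The pair $(j,j')$ has probability $|\langle u_{a,j},u_{b,j'}\rangle|^2/n$.

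For at least $n-L$ values of $j$, the integer $j'=j-yd$ lies in $\{0,\dots,n-1\}$, and each such pair is a success. Unless $a'$ is constant, which has probability $2^{1-n}$, each such pair has
$$\langle u_{a,j},u_{b,j'}\rangle=\langle u_{a,j},u_{a',j}\rangle=Z,\qquad\text{where } Z=\frac1n\sum_p\overline{\phi_a(p)}\,\phi_{a'}(p).$$
The success probability is thus at least $\mathbf E|Z|^2-o(1)\ge|\mathbf EZ|^2-o(1)$.

For $p\ne0$, the law of $(\hat a(p),\hat a'(p))$ does not depend on $p$, since $t\mapsto pt$ permutes $\mathbf Z_n$. By the central limit theorem, this law converges to that of $(\zeta,\ \rho\zeta+\sqrt{1-\rho^2}\,\zeta')$, where $\zeta,\zeta'$ are independent standard complex Gaussians. The phase function is bounded, and continuous away from 0. Hence
$$\lim_{n\to\infty}\mathbf EZ=\mathbf E\left[\frac{\bar\zeta}{|\zeta|}\cdot\frac{\rho\zeta+\sqrt{1-\rho^2}\,\zeta'}{|\rho\zeta+\sqrt{1-\rho^2}\,\zeta'|}\right].$$
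By dominated convergence, the right side tends to 1 as $\rho\to1$. ∎

## 5 Less Correlated Algorithms must Fail

### 5.1 Independent learners: proof of Theorem 1

Take the cycle games, with $\gamma=1/20$. Proposition 1 gives the upper bound. Suppose that an independent learner with $m$ draws per run has worst-case error at most $1/25$. We will make its scores correct on every test item using a short piece of advice, and then show that no short advice can do this. The first step adapts the argument of Moran and Yehudayoff [12], with a fixed point in place of the minimax theorem.

Fix $k=10m$ and let $M$ be large. Call $(\mathbf a,\mathbf b)$ *two-sided* if both labels occur among the values $f_k(a_i,b_i)$. For large $M$, at least half of the pairs in $A_k^M\times B_k^M$ are two-sided.

**A source on which every test item is easy.** Fix a two-sided pair. Let $\Delta$ be the set of permitted distributions $D$ that give mass $1/2$ to each label. For $D\in\Delta$, the probability that neither run draws a full key is at least $1-2m/k=4/5$. Condition on this event, under which the runs are still independent. Let $e_i(D)$ be the conditional probability of an error on $(k,i)$.

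Each $e_i$ is a polynomial in $D$. By Kakutani's theorem, some $D^*\in\Delta$ maximizes $\sum_iD(i)e_i(D^*)$ over $D\in\Delta$. The maximum is at least $\frac12\max_ie_i(D^*)$. Considering the source given by $D^*$, we get
$$\tfrac9{10}\cdot\tfrac45\cdot\tfrac12\max_ie_i(D^*)\le\tfrac1{25}.$$
So $e_i(D^*)\le1/9$ whenever $f_k(a_i,b_i)$ is defined.

**Taking medians.** Continue with $D^*$ and the same conditioning. Suppose $(k,i)$ is positive, and let $F,G$ be its two scores. Choose $\theta$ with $\Pr[G>\theta]\le1/3\le\Pr[G\ge\theta]$. Independence gives
$$\Pr[F\le\theta]\,\Pr[G\ge\theta]\le\Pr[F\le G]\le1/9,$$
so $\Pr[F\le\theta]\le1/3$.

Repeat each run $t$ times independently, where $t$ is the least odd integer above $18\ln(4M)$. By Hoeffding's inequality, except with probability $2e^{-t/18}$, the median positive score exceeds $\theta$ and the median negative score does not. Negative items are symmetric. Thus, with probability at least $1/2$, the median scores are correct at every $i$ where $f_k(a_i,b_i)$ is defined.

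**Fixing the advice.** The medians of each side are determined by its vector, the private coins, and a *record* saying which of the $2tm$ draws were keys and which test items the others were. There are at most $(M+1)^{2tm}$ records.

The law of the coins does not depend on $(\mathbf a,\mathbf b)$. So we can fix the coins such that, for at least half of the two-sided pairs, some record gives correct medians. One record then works for a set $W\subseteq A_k^M\times B_k^M$ of density
$$\delta\ge\tfrac14(M+1)^{-2tm}=e^{-O(m\log^2M)}.$$
With this record fixed, the medians are functions $F_i(\mathbf a)$ and $G_i(\mathbf b)$. On $W$, the sign of their difference equals $f_k(a_i,b_i)$ wherever that is defined.

**Finding a cycle.** Draw $\mathbf a^1,\dots,\mathbf a^k$ and $\mathbf b^1,\dots,\mathbf b^k$ uniformly and independently. By two applications of Jensen's inequality, all $k^2$ pairs $(\mathbf a^j,\mathbf b^{j'})$ lie in $W$ with probability at least $\delta^{k^2}$. When they do, no coordinate $i$ can have $a_i^j=2j-2$ and $b_i^j=2j-1$ for every $j$, since that would give
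$$F_i(\mathbf a^1)<G_i(\mathbf b^1)<F_i(\mathbf a^2)<\dots<G_i(\mathbf b^k)<F_i(\mathbf a^1).$$
Hence $\delta^{k^2}\le(1-k^{-2k})^M$, which is false for large $M$. (Theorem 1) ∎

Both classes have probability $1/2$ in every source used here, so knowing the class probabilities would not help the learner.

### 5.2 Classical strategies in the delay experiment

**Proposition 3.** *For fixed $\rho<1$, every classical strategy succeeds in the delay experiment with probability at most $1/2+o(1)$ as $n\to\infty$.*

*Proof.* It suffices to consider deterministic $F$ and $G$. Breaking ties cannot lower the success probability, so assume that all $2^{n+1}$ values $F(a),G(b)$ are distinct. Sort them into $Q$ consecutive blocks of equal size, where $Q$ is a power of two. Let $U_i$ be the set of $a$ with $F(a)$ in block $i$, and $V_i$ the set of $b$ with $G(b)$ in block $i$. Under the uniform measure $\mu$ we have $\mu(U_i)+\mu(V_i)=2/Q$.

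On $U_i\times V_j$ with $i\ne j$, the comparison is constant. Therefore
$$\mathbf E[y\operatorname{sgn}(F-G)]\le\sum_i\Pr[a\in U_i,\,b\in V_i]+\sum_{i\ne j}\big|\mathbf E[y\,1_{U_i}(a)1_{V_j}(b)]\big|.\tag{1}$$

The two-function hypercontractive inequality [14, Section 10.1] gives
$$\Pr[a\in U,\,a'\in V]\le(\mu(U)\mu(V))^{1/(1+\rho)}$$
for all sets $U,V$. Apply it for each fixed $y$ and $d$, with $U=U_i$ and $V=\sigma^{yd}V_i$. Since $\mu(U_i)\mu(V_i)\le Q^{-2}$, the first sum in (1) is at most $Q^{-(1-\rho)/(1+\rho)}$.

For the second sum, define operators on $L^2(\mu)$ by $(T_\rho g)(a)=\mathbf E[g(a')\mid a]$ and $(Rg)(r)=g(\sigma^{-1}r)$. Then
$$\mathbf E[y\,1_U(a)1_V(b)]=\langle1_U,T_\rho K1_V\rangle,\qquad\text{where } K=\frac1{2H_L}\sum_{d\le L}\frac{R^d-R^{-d}}d.$$
The operator $T_\rho$ is a contraction and $R$ is unitary. The sums $\sum_{d\le L}\sin(d\theta)/d$ are bounded uniformly in $L$ and $\theta$, so diagonalizing $R$ gives $\|K\|=O(1/\log n)$. The second sum in (1) is thus $O(Q^2/\log n)$. Choose $Q$ large, and then $n$ large. ∎

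### 5.3 Proof of Theorem 2

**Lemma 2.** *Suppose there are distributions $\mu_k$ on the domains of the $f_k$ under which every classical (respectively, entangled) strategy errs with probability at least $1/2-\eta_k$, where $\eta_k\to0$. Then every classical (respectively, entangled) learner has worst-case error at least $1/2-\gamma$ on $\mathcal P_\gamma(f)$.*

*Proof.* Draw the pairs $(a_i,b_i)$ independently from $\mu_k$, and let $D$ be uniform on $[M]$. Draw a sample and a new item. Which of these draws are keys or full keys of each sign, and which test items the rest are, is independent of $(\mathbf a,\mathbf b)$.

With probability at least $(1-2\gamma)(1-m/M-m/k)$, the new item is a test item $(k,i)$ outside the sample, and the sample contains no full key. Fix such a pattern of draws, and fix $(a_j,b_j)$ for all $j\ne i$. Now $S_+$ is a function of $a_i$, $S_-$ is a function of $b_i$, and $(a_i,b_i)$ still has law $\mu_k$. The two scores of $(k,i)$ therefore form a strategy, which errs with probability at least $1/2-\eta_k$. Let $k$ and $M$ tend to infinity. ∎

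For each $k\ge3$, use Propositions 2 and 3 to choose $\rho$ and $n$ so that an entangled strategy fails with probability at most $1/k^2$, while every classical strategy fails with probability at least $1/2-1/k$. Define $f_k(a,b)=y$ if, on input $(a,b)$, this entangled strategy produces the sign $y$ with probability at least $1-1/k$. Lemma 1 gives the upper bound.

By Markov's inequality, the event $f_k(a,b)=y$ has probability at least $1-1/k$ in the delay experiment. Let $\mu_k$ be the law of $(a,b)$ given this event. Under $\mu_k$, every classical strategy errs with probability at least $1/2-2/k$. Lemma 2 gives the lower bound. (Theorem 2) ∎

## 6 Entangled Algorithms must Sometimes Fail

### 6.1 An inequality for entangled comparisons

Write $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_p$ for the $\ell_p$ norm of its singular values.

**Theorem 5.** *There is a constant $C$ with the following property. Consider any entangled strategy with $N$ inputs for each player, and let $\beta_{ab}=\mathbf E[\operatorname{sgn}(F-G)]$ on input $(a,b)$. Then for every real $N\times N$ matrix $\Phi$,*
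$$\Big|\sum_{a,b}\Phi_{ab}\beta_{ab}\Big|\le C\,N\log(2N)\,\|\Phi\|.$$

We use Matsaev's theorem [5, Chapter III]: for $2\le p<\infty$, replacing a square matrix by its strictly triangular part multiplies $\|\cdot\|_p$ by at most $C_0p$, where $C_0$ is an absolute constant.

Suppose the rows and columns of a matrix carry real scores. Let $\mathcal T$ multiply each entry by the sign of its row score minus its column score. Sort the rows and columns together by score, and pad the matrix with zeros. This expresses $\mathcal T$ as a difference of two triangular truncations, so
$$\|\mathcal TY\|_p\le2C_0p\,\|Y\|_p.\tag{2}$$

*Proof of Theorem 5.* We first reduce to finite dimensions. By convexity, we may assume that the strategy uses a single pure state. Round the scores down to multiples of $1/t$ and clip them to $[-t,t]$. As $t\to\infty$, the resulting values of $\beta_{ab}$ converge to the original ones, by dominated convergence. So we may assume that there are finitely many scores. Truncating the Schmidt decomposition, we may likewise assume that the state is finite-dimensional.

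By Naimark's theorem, after enlarging the spaces, the strategy has the following form. The state is $\sum_{i\le q}\lambda_ie_i\otimes e_i$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_i\lambda_i^2=1$. The players apply unitaries $U_a$ and $V_b$ and measure in the standard basis. On outcomes $i$ and $j$, they output scores $F(a,i)$ and $G(b,j)$. With $\Lambda=\operatorname{diag}(\lambda_i)$,
$$\beta_{ab}=\sum_{i,j}\operatorname{sgn}\big(F(a,i)-G(b,j)\big)\,\big|(U_a\Lambda V_b^{\mathsf T})_{ij}\big|^2.$$

For a $q\times q$ matrix $\Gamma$, let $[\Phi,\Gamma]$ be the block matrix whose $(a,b)$ block is $\Phi_{ab}U_a\Gamma V_b^{\mathsf T}$. This is $\Phi\otimes\Gamma$ multiplied on each side by a unitary, so
$$\|[\Phi,\Gamma]\|_p=\|\Phi\|_p\|\Gamma\|_p.$$
Give row $(a,i)$ the score $F(a,i)$ and column $(b,j)$ the score $G(b,j)$. Let $J$ be the $N\times N$ all-ones matrix. In the trace inner product,
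$$\sum_{a,b}\Phi_{ab}\beta_{ab}=\big\langle[J,\Lambda],\,\mathcal T[\Phi,\Lambda]\big\rangle.$$

Applying Hölder's inequality here would leave a dependence on $q$, so we first split $\Lambda$ by scale. For $r\ge0$, let $\Lambda_r$ keep the entries $\lambda_i$ with $2^r\le i<2^{r+1}$. Put $c_r=2^{r/2}\lambda_{2^r}$, where $\lambda_i=0$ for $i>q$. Since the $\lambda_i$ are nonincreasing,
$$\sum_rc_r^2\le2,\qquad\|\Lambda_r\|_p\le c_r\,2^{r(1/p-1/2)}\quad\text{for all }p\ge1.$$

The sum to be bounded equals $\sum_{r,s}t_{rs}$, where $t_{rs}=\langle[J,\Lambda_s],\mathcal T[\Phi,\Lambda_r]\rangle$. Both $\Phi$ and $\mathcal T$ act through real entrywise multipliers, so $t_{sr}=\overline{t_{rs}}$. We therefore need only bound the terms with $r\ge s$.

Take $p=4+\log_2N$, with conjugate exponent $p'$. Then $\|J\|_{p'}=N$ and $\|\Phi\|_p\le N^{1/p}\|\Phi\|\le2\|\Phi\|$. For $r\ge s$, Hölder's inequality and (2) give
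$$|t_{rs}|\le N\|\Lambda_s\|_{p'}\cdot2C_0p\,\|\Phi\|_p\|\Lambda_r\|_p\le4C_0pN\|\Phi\|\;c_rc_s\,2^{-(r-s)/4}.$$
By Cauchy–Schwarz, $\sum_{r\ge s}c_rc_s2^{-(r-s)/4}\le2/(1-2^{-1/4})$. (Theorem 5) ∎

### 6.2 The two coordinates cannot interact

Fix an entangled learner on $\mathbf N^2$ with sample size $m$. A *configuration* is a labelled sample together with a new item $x$. Its *bias* is $\mathbf E[\operatorname{sgn}(h_+(x)-h_-(x))]$.

A configuration is *generic* if its $m+1$ points have distinct coordinates on each axis. Its *type* then consists of the sequence of $m$ labels and the two linear orders in which the $m+1$ indexed points appear along the axes. We first pass to a grid on which only the type matters, a method used for private learning in [1].

**Lemma 3.** *There is a function $g$ from types to $[-1,1]$ with the following property. For every $R$, there are sets $Z_1,Z_2\subset\mathbf N$ of size $R$ such that every generic configuration in $Z_1\times Z_2$ has bias within $1/R$ of the value of $g$ on its type.*

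*Proof.* A set of $2m+2$ integers and a type determine a configuration: use the smaller half of the integers on the first axis and the larger half on the second. Colour the set by the list of biases over all types, rounded to multiples of $1/R$. Ramsey's theorem gives a monochromatic set of size $2R$. Its lower and upper halves have the required property for some function $g_R$. There are finitely many types, so a subsequence of the $g_R$ converges to some $g$. For a given $R$, take subsets of the sets from a sufficiently late term of this subsequence. ∎

Fix the labels, and write $g(\tau,\upsilon)$ as a function of the two orders. The *trace* of an order is the pair consisting of its restriction to $x$ and the positive examples, and its restriction to $x$ and the negative examples.

**Lemma 4.** *If $\tau,\tau'$ have the same trace, and $\upsilon,\upsilon'$ have the same trace, then*
$$g(\tau,\upsilon)-g(\tau',\upsilon)=g(\tau,\upsilon')-g(\tau',\upsilon').$$

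*Proof.* Two orders with the same trace are connected by swaps of a positive example with an adjacent negative example. By telescoping, we may assume that $\tau,\tau'$ differ by one such swap, and likewise $\upsilon,\upsilon'$.

Fix $n$, and take the grid of Lemma 3 with $R$ large. On axis $j$, fix all coordinates except those of the swapped pair, leaving $2n$ consecutive elements of $Z_j$ free at the pair's place in the order. Number these elements $1,\dots,2n$. Put the positive example of the pair at an even position $a_j$, and the negative one at an odd position $b_j$.

Now $x$ is fixed, $S_+$ depends only on $(a_1,a_2)$, and $S_-$ depends only on $(b_1,b_2)$. The scores of $x$ thus form an entangled strategy with $N=n^2$. The type depends only on the signs $s_j=\operatorname{sgn}(a_j-b_j)$, so the four values of $g$ can be written as
$$\kappa_0+\kappa_1s_1+\kappa_2s_2+\kappa s_1s_2,\tag{3}$$
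with coefficients in $[-1,1]$ that do not depend on $n$. We must show that $\kappa=0$. Letting $R\to\infty$ shows that the $N\times N$ matrix with entries (3) satisfies the inequality of Theorem 5.

Let $H$ be the $n\times n$ matrix with entries $1/(a-b)$, for $a$ even and $b$ odd in $[2n]$. It is a section of the Toeplitz operator with coefficients $1/(2t+1)$, $t\in\mathbf Z$, whose symbol has modulus $\pi/2$. Hence
$$\|H\|\le\frac\pi2,\qquad\Big|\sum_{a,b}H_{ab}\Big|\le\frac{\pi n}2,\qquad\sum_{a,b}H_{ab}\operatorname{sgn}(a-b)=\Theta(n\log n).$$
Take $\Phi=H\otimes H$. Its inner product with (3) is $\kappa\cdot\Theta(n^2\log^2n)+O(n^2\log n)$. By Theorem 5, this is $O(n^2\log n)$. Since $n$ is arbitrary, $\kappa=0$. ∎

The matrix $H$ also shows that the logarithm in Theorem 5 is necessary, even for classical strategies.

### 6.3 Proof of Theorem 3

For part (a), let $f_k(a,b)=(-1)^{a\cdot b}$ on $\{0,1\}^k\times\{0,1\}^k$. This matrix has norm $2^{k/2}$. By Theorem 5, on uniform inputs every entangled strategy has
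$$\mathbf E[f_k(a,b)\operatorname{sgn}(F-G)]=O(k2^{-k/2}).$$
It therefore errs with probability at least $1/2-o(1)$. Lemma 2 gives the lower bound, and Section 3.1 gives the discriminative learner.

For part (b), fix a learner and take the grid of Lemma 3 with $R=3T^2$. Identify each $Z_j$ with $[R]$ in increasing order, and let $I=\{T^2+1,\dots,2T^2\}$. Choose the following independently and uniformly:

- an axis $j\in\{1,2\}$ and a sign $y$;
- one block $W$ from the partition of $[T^2]$ into $T$ intervals of length $T$;
- an offset $s\in\{-T^2,\dots,T^2\}$.

These choices define a source in which each label has probability $1/2$. Listing coordinate $j$ first, class $y$ is uniform on $W\times I$, and class $-y$ is uniform on $([T^2]\setminus W)\times(I+s)$. This source belongs to the strip problem.

Let $E$ be the event that the new item $x$ has class $y$ and that its coordinate on the other axis lies in $I+s$. Then $\Pr[E]\to1/4$ as $T\to\infty$. Also, $E$ is independent of $j$, $y$ and the labels of the sample. Condition on $E$ and on these variables. The configuration is generic with probability tending to 1, and its two orders converge in law to the following independent pair.

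- **On axis $j$.** The item $x$ and the examples of class $y$ are consecutive, in uniformly random order. Independently, this group and the other examples appear in uniformly random order. So the order is $\pi^y(\ell)$, where $\ell$ is a uniformly random trace, and $\pi^y(\ell)$ is the unique order with trace $\ell$ in which $x$ and the examples of class $y$ are consecutive.

- **On the other axis.** Given $E$, the positions of $x$ within $I$ and within $I+s$ are independent and uniform. So the limiting order is that of the numbers $0$ for $x$, $\xi_t-u$ for each positive example $t$, and $\xi_t-v$ for each negative example $t$, where $u,v,\xi_1,\dots,\xi_m$ are independent and uniform on $[0,1]$. Call this law $\nu$. It does not depend on $y$, and its trace is uniform.

Fix the labels. Let $\tau,\upsilon$ be independent draws from $\nu$, and let $\tau^\pm,\upsilon^\pm$ be the results of applying $\pi^\pm$ to their traces. Sum the limiting conditional expectation of $y\operatorname{sgn}(h_+(x)-h_-(x))$ over the four choices of $(j,y)$. By Lemma 3, the result is
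$$\mathbf E\big[g(\tau^+,\upsilon)-g(\tau^-,\upsilon)\big]+\mathbf E\big[g(\tau,\upsilon^+)-g(\tau,\upsilon^-)\big].$$
By Lemma 4, we may replace $\upsilon$ by $\upsilon^+$ in the first term, and $\tau$ by $\tau^-$ in the second. The sum becomes
$$\mathbf E\big[g(\tau^+,\upsilon^+)-g(\tau^-,\upsilon^-)\big]\le2.$$

Averaging over $(j,y)$ and the labels gives
$$\mathbf E\big[y\operatorname{sgn}(h_+(x)-h_-(x))\mid E\big]\le\tfrac12+o(1).$$
So, given $E$, the learner errs with probability at least $1/4-o(1)$. Its expected error on the random source is at least $1/16-o(1)$, and letting $T\to\infty$ completes the proof. (Theorem 3) ∎
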